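# Minibatch Langevin Sampling: How Much Can the Order Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

A kinetic Langevin sampler that sees one of $n$ minibatches per step has bias $O(h)$ in the step size $h$ when the batches are drawn independently. The bias drops to $O(h^2)$ when they are swept forward and back. Can some other order do better? And does the sampler gain anything over full gradients at equal cost? We answer both questions for strongly log-concave targets with Lipschitz Hessians. The smallest worst-case bias that an order can achieve on smooth test functions is $\Theta(\min\{nh^2,h\})$. The lower bound covers arbitrary index sequences, and holds even if each minibatch diffusion is solved exactly. Reshuffled symmetric sweeps attain it for $h\lesssim 1/n$, which saves a factor $\sqrt n$ in gradient evaluations over the full-gradient method. For Wasserstein bounds that scale as $\sqrt d$ and hold at all iterates, we show that the optimal rate is $n^{3/2}h^2\sqrt d$.

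## 1 Introduction

Bayesian learning often requires samples from a density on $\mathbb R^d$ of the form
$$\pi\propto e^{-U},\qquad U=\frac1n\sum_{j=1}^n f_j,$$
where $f_j$ is the rescaled contribution of the $j$-th minibatch. The kinetic Langevin diffusion
$$dX_t=V_t\,dt,\qquad dV_t=-2V_t\,dt-\nabla U(X_t)\,dt+2\,dB_t \tag{1}$$
preserves $\Pi=\pi\otimes N(0,I)$. Its minibatch version fixes a step size $h$ and an *order* $i_1,i_2,\ldots\in[n]$. With $i(t)=i_k$ on the $k$-th step $((k-1)h,kh]$, it runs
$$dx_t=v_t\,dt,\qquad dv_t=-2v_t\,dt-\nabla f_{i(t)}(x_t)\,\nu(dt)+2\,dB_t. \tag{2}$$

All our results hold for two choices of the measure $\nu$. If $\nu$ has an atom of mass $h$ at the midpoint of each step, (2) is the UBU integrator, which costs one minibatch gradient per step. If $\nu$ is Lebesgue measure, (2) is an ideal integrator that solves each minibatch diffusion exactly.

Two orders are standard.

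- **Independent sampling** draws each $i_k$ uniformly from $[n]$.
- **Symmetric sweeps** draw a uniform permutation $\omega$, use $\omega(1),\ldots,\omega(n),\omega(n),\ldots,\omega(1)$, and repeat with a fresh permutation.

Independent sampling has first-order bias. Paulin et al. (2025) proved that symmetric sweeps have Wasserstein bias $O(h^2\sqrt d)$, with a constant that depends on $n$. That constant decides whether minibatching pays. For the same cost per unit time, one can use full gradients with step $nh$ and obtain bias of order $n^2h^2$.

Two objections have been raised against samplers of this kind. Betancourt (2015) argued that subsampling brings no net gain to Hamiltonian Monte Carlo. Franzese et al. (2022) identified a bottleneck at order $h^2$ that better integrators do not remove. Their analysis treats randomly ordered sweeps, and leaves open whether a designed order can pass it.

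**Our Contributions:** We determine the best bias over all orders, in both $n$ and $h$.

We first show that the bottleneck holds for every order (Theorem 1). The order may be random, unbalanced, aperiodic, and tuned to the step size and the output time. The bias is still $\Omega(\min\{nh^2,h\})$. In high dimension, it does not help to tailor the order to the target.

We then show that symmetric sweeps have bias $O(nh^2)$ throughout the range $h\lesssim1/n$, and that independent sampling is optimal for larger steps (Theorem 4). Thus minibatching does pay, without variance reduction. Theorems 2 and 3 give the corresponding results in Wasserstein distance.

| Error | Every order | Symmetric sweeps |
|---|---|---|
| Smooth test functions, fixed $d$ | $\Omega(nh^2)$, Thm. 1 | $O(nh^2)$, Thm. 4 |
| $W_2/\sqrt d$, all iterates | $\Omega(n^{3/2}h^2)$, Thm. 2 | $O(n^{3/2}h^2)$, Thm. 3 |
| $W_2/\sqrt d$, a chosen iterate | $\Omega(nh^2)$, Thm. 1 | $O(nh^2)$ for small $h$, Thm. 3 |

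*Table 1: Bias for $h\lesssim1/n$. In the last two rows the gradient noise is $\sqrt d$, and the lower bounds are for large $d$. Full gradients give $O(n^2h^2)$ at equal cost.*

We consider constant step sizes, and do not track the dependence on the condition number.

**Notation:** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the root mean square of a random variable. On phase space we use $\|(x,v)\|^2=|x|^2+|x+v|^2$ and its inner product. We write $W_2(x_t,\pi)$ for the distance between the law of $x_t$ and $\pi$.

## 2 Related Work

Stochastic gradient samplers were introduced by Welling and Teh (2011) and, with momentum, by Chen et al. (2014). Vollmer et al. (2016) computed the first-order bias caused by independent batches. Sanz-Serna and Zygalakis (2021) analyzed UBU with full gradients. Ye et al. (2026) study a stochastic gradient integrator with second-order discretization error.

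Symmetric splitting over data subsets appears in Neal (2011) and Cobb and Jalaian (2021). The closest work to ours is Paulin et al. (2025), whose SMS-UBU method is (2) with symmetric sweeps. The algorithm is theirs, and our contribution is its sharp analysis. We know of no earlier bound for it that improves on $n^2h^2$ by a growing factor. Shaw and Whalley (2025a) study reshuffling for the overdamped dynamics.

Splitting methods with positive coefficients cannot exceed order two (Sheng, 1989; Suzuki, 1991; Blanes and Casas, 2005). These results concern a fixed composition as $h\to0$. They do not give the dependence on $n$, or cover schedules that change with $h$.

In optimization, Rajput et al. (2022) showed that reversing every second permutation speeds up SGD on quadratics. They also proved lower bounds for all permutations, using a function of the iterates that drifts in one direction whatever the order. Our proofs use both ideas. Reversal is studied further by Shaw and Whalley (2025b) and Nguyen et al. (2026). We also use the transposition coupling of Nagaraj et al. (2019), the contracting norm of Cheng et al. (2018), and mean-square analysis as in Li et al. (2022).

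## 3 Preliminaries

We translate the minimizer of $U$ to the origin and assume the following.

**Assumption 1 (Smoothness and strong convexity).** Each $f_j$ is $C^3$ with $\|\nabla^2f_j\|_{\rm op}\le1$, and $U$ is $m$-strongly convex.

The components need not be convex. Rescaling space and time reduces $L$-smooth components with friction at least $2\sqrt L$ to this normalization.

**Assumption 2 (Hessian smoothness).** $|\nabla^2f_j(x)-\nabla^2f_j(y)|\le M|x-y|$ for all $j,x,y$.

This is the strong Hessian Lipschitz condition of Chen and Gatmiry (2023), also used by Paulin et al. (2025).

**Assumption 3 (Noise at the mode).** $|\nabla f_j(0)|\le\sigma$ for all $j$.

Let $z_t=(x_t,v_t)$, and define
$$S=\sigma+(1+M)\sqrt d,\qquad \varepsilon_t=e^{-mt/8}\,W_2(z_0,\Pi),$$
$$\operatorname{bias}_t=\sup\Big\{\big|\mathbb E\varphi(x_t)-\textstyle\int\varphi\,d\pi\big|:\ \varphi\in C^2,\ |\nabla\varphi|\le1,\ \|\nabla^2\varphi\|_{\rm op}\le1\Big\}.$$
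The positive constants $c$ (small) and $C$ (large) depend only on $m$. In the lower bounds they are absolute. Except in Theorem 2, the order, $z_0$ and $B$ are independent.

## 4 Lower Bounds for Every Order

In this section the sampler starts from $z_0\sim\Pi$ or from $z_0=0$. All hard instances are Gaussian, with $m\ge1/4$ and $M=0$.

**Theorem 1.** *Let $n\ge2$ and $h\le c$, and let $T\ge2$ be a multiple of $h$.*

*(a) For every distribution on orders, there is an instance with $d=4$ and $\sigma=1$ such that*
$$\operatorname{bias}_T\ge c\min\{nh^2,h\}.$$

*(b) For every $d\ge2n+2$ and $\sigma\ge\sqrt n$, there is a single instance on which every distribution on orders has*
$$W_2(x_T,\pi)\ge c\,\sigma\min\{nh^2,h\}.$$

The bound holds at each time $T$. Hence an order cannot escape it by arranging for errors to cancel just when the sample is returned.

**Proof sketch.** A window of $n/2$ steps misses at least half of the batches. The velocity therefore oscillates, with mean square of order at least $\sigma^2nh^2$ when $nh\lesssim1$. We let the noise amplitude depend on a second coordinate. The oscillation then pushes that coordinate toward lower noise, as in Kapitza's pendulum.

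An unbalanced order can cancel this push, but only by displacing the first coordinate. We capture the trade-off by an identity for a quadratic function of the two means, whose source term is positive after integration. The full proof is in Appendix B.

Typical iterates carry a larger Wasserstein error, even if the order reacts to the trajectory.

**Theorem 2.** *Let $d\ge n\ge C$ and $nh\le c$. For every $\sigma>0$ there is an instance with the following property. For every rule that selects the indices, the average of $W_2(x_{kh},\pi)$ over any $\lfloor n/2\rfloor+1$ consecutive values of $k$ is at least*
$$c\,\sigma n^{3/2}h^2-C\sqrt n.$$

Take $\sigma=\sqrt d$ and let $d$ grow. Any guarantee $g(n,h)\sqrt d$ that holds at all iterates must then have $g(n,h)\ge cn^{3/2}h^2$.

**Proof sketch.** The velocity oscillates with amplitude at least $\sigma\sqrt n\,h$ over a time $nh$. This displaces the position by $\sigma n^{3/2}h^2$. The full proof is in Appendix C.

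## 5 Symmetric Sweeps for Optimal Bias

We now match these bounds.

**Theorem 3.** *Let Assumptions 1–3 hold, and use symmetric sweeps with $nh\le c$.*

*(a) For all $t\ge0$,*
$$W_2(x_t,\pi)\le C\big(\varepsilon_t+n^{3/2}h^2S\big).$$

*(b) If $t$ is a multiple of $2nh$, then*
$$W_2(z_t,\Pi)\le C\big(\varepsilon_t+nh^2S+n^2h^{5/2}S+Mn^3h^4S^2\big).$$

Part (a) matches Theorem 2. For $\sigma\ge(1+M)\sqrt d$, part (b) matches Theorem 1(b) once $h\le n^{-2}$ and $MSn^2h^2\le1$. For smooth test functions, no such restriction is needed.

**Theorem 4.** *Let Assumptions 1–3 hold and let $t\ge0$. Symmetric sweeps with $nh\le c$ satisfy*
$$\operatorname{bias}_t\le C\big[\varepsilon_t+nh^2S+(1+M)(\varepsilon_t^2+n^3h^4S^2)\big].$$
*Independent sampling with $h\le c$ satisfies*
$$\operatorname{bias}_t\le C\big[\varepsilon_t+(1+M)(\varepsilon_t^2+hS^2)\big].$$

The first-order rate for independent sampling is well known, and we include it to cover all step sizes. Since $n^3h^4\le nh^2$ when $nh\le1$, Theorems 1(a) and 4 give our main conclusion.

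**Corollary 1.** *Fix $d\ge4$, $\sigma\ge1$, $M\ge0$ and $0<m\le1/4$, and let $z_0\sim\Pi$. Uniformly over $n\ge2$, $h\le c$ and multiples $T\ge2$ of $h$,*
$$\inf_{\text{distributions on orders}}\ \sup_{\text{instances}}\ \operatorname{bias}_T=\Theta\big(\min\{nh^2,h\}\big).$$

In this setting, bias $\epsilon\le1/n$ costs $\widetilde O(\sqrt{n/\epsilon})$ minibatch gradients from a fixed starting point. Full-gradient UBU costs $\widetilde O(n/\sqrt\epsilon)$. No order permits a step size larger than ours by more than a constant factor.

For $M=O(1)$ and $\sigma=O(\sqrt d)$, Theorem 3(a) gives $W_2\le\epsilon$ at cost
$$\widetilde O\big(n+n^{3/4}d^{1/4}\epsilon^{-1/2}\big).$$
For comparison, the variance-reduced method of Hu et al. (2021) costs $\widetilde O(n+n^{2/3}d^{1/3}\epsilon^{-2/3})$. Our second term is a weighted geometric mean of their two terms, so our bound is never larger. Their result, however, does not need Assumption 2 or a bound on $\sigma$.

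### 5.1 Proof sketch

Let $\ell=2nh$ be the duration of a forward and backward sweep. Each batch is used at two symmetric times, so it defines a quadrature rule that is exact on affine functions. Along an exact stationary trajectory, the force error is the sum of $n$ such quadrature errors. The random permutation makes them add in square, which gains a factor $\sqrt n$.

The mean error is smaller still. Swapping two batches moves the position by only $O(h\ell S)$, so the current batch is nearly independent of the current position. This gives the term $h\ell S\asymp nh^2S$.

One term obstructs Theorem 3(b). The force error contains a stochastic integral of size $\ell^{5/2}S/\sqrt n$. We remove it by rotating the initial velocity and the Brownian path of the reference process into each other. The rotation preserves their joint Gaussian law, so the reference process remains stationary. The full proofs are in Appendices D and E.

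## 6 Conclusion and Future Work

The best worst-case bias of minibatch kinetic Langevin sampling is $\Theta(\min\{nh^2,h\})$. No order passes the second-order bottleneck, and symmetric sweeps achieve the optimal dependence on the number of batches.

Some questions remain. For a chosen iterate in $W_2$, our bounds match only for the small steps described after Theorem 3. Theorem 1 does not cover orders that react to the injected noise, varying step sizes, or corrected gradients. The dependence on the condition number is also open.

## A Two Standard Lemmas

Positions are continuous, velocities are right-continuous, and $\int_0^t$ against $\nu$ is over $(0,t]$. Note that $|\nu((0,t])-t|\le h$.

**Lemma 1.** *Let $\Delta_t=(\delta_t,\eta_t)$ solve*
$$d\delta=\eta\,dt,\qquad d\eta=-2\eta\,dt-(H_t\delta+r_t)\,d\nu,$$
*where $H_t$ is symmetric and $mI\preceq H_t\preceq I$. If $s\le c$ is a multiple of $h$, then*
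$$\|\Delta_s\|\le(1-4ms/9)\|\Delta_0\|+C\int_0^s|r|\,d\nu.$$
*If $h\le c$ and $\Delta_0=0$, then $\|\Delta_t\|\le C\int_0^te^{-4m(t-s)/9}|r_s|\,\nu(ds)$ for all $t$.*

*Proof.* Put $\rho=\int_0^s|r|\,d\nu$. The integral equation gives $\sup_{t\le s}\|\Delta_t-\Delta_0\|\le C(s\|\Delta_0\|+\rho)$. With $H=s^{-1}\int_0^sH_t\,d\nu$, it follows that
$$\Delta_s=\Delta_0+s(\eta_0,-2\eta_0-H\delta_0)+O(s^2\|\Delta_0\|+\rho).$$
For any $\Delta=(\delta,\eta)$,
$$\langle\Delta,(\eta,-2\eta-H\delta)\rangle=-\|\Delta\|^2+(\delta+\eta)^\top(2I-H)\delta\le-\tfrac m2\|\Delta\|^2.$$
Thus $\|\Delta_s\|\le(1-ms/2+Cs^2)\|\Delta_0\|+C\rho$, which proves the first claim. For the second, iterate with $s=h$ and use the supremum bound on the last partial step. ∎

**Lemma 2.** *Let $\omega$ be a uniform permutation of $[n]$, with $n\ge2$.*

*(i) If a Hilbert-valued function $g(\omega)$ changes by at most $D$ under any transposition, then $\mathbb E|g-\mathbb Eg|^2\le nD^2$.*

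*(ii) For scalars $c_r$ and vectors $g_j$, with averages $\bar c$ and $\bar g$, the sum $\sum_rc_rg_{\omega(r)}$ has mean $n\bar c\,\bar g$ and variance*
$$\frac1{n-1}\sum_r(c_r-\bar c)^2\sum_j|g_j-\bar g|^2.$$

*Proof.* Part (i) is Maurey's martingale argument. Reveal the entries of $\omega$ one at a time. The conditional laws given two values of the next entry are coupled by a transposition, so each martingale increment is at most $D$.

Part (ii) is the classical variance formula for permutation sums. To obtain it, center the $g_j$ and use $\mathbb E\langle g_{\omega(r)},g_{\omega(s)}\rangle=-\sum_j|g_j|^2/(n(n-1))$ for $r\ne s$. ∎

For $n=1$ both variances are zero.

## B Proof of Theorem 1

### B.1 The instance

We use vectors $b_1,\ldots,b_n\in\mathbb R^p$, chosen as follows.

- For part (a), $p=1$. Take $\lfloor n/2\rfloor$ ones, as many minus ones, and a zero if $n$ is odd. Permute them uniformly, independently of everything else.
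- For part (b), $p=n$ and $b_j=e_j-\frac1n\mathbf 1$.

In both cases $\sum_jb_j=0$ and $|b_j|\le1$. Moreover $\mathbb E|\sum_jc_jb_j|^2\ge\sum_j(c_j-\bar c)^2$, by Lemma 2(ii) in the first case. If at most $N\le n/2$ of the $c_j$ are nonzero, Cauchy–Schwarz gives
$$\mathbb E\Big|\sum_jc_jb_j\Big|^2\ge\Big(\frac1N-\frac1n\Big)\Big(\sum_jc_j\Big)^2\ge\frac1{2N}\Big(\sum_jc_j\Big)^2. \tag{3}$$

Write $x=(\xi,\theta,\xi',\theta')\in\mathbb R^p\times\mathbb R\times\mathbb R^p\times\mathbb R$. For an absolute constant $0<\beta\le1/16$ chosen below, set
$$f_j(x)=\tfrac18(|\xi|^2+|\xi'|^2)+\tfrac38(\theta^2+\theta'^2)+(\sigma+\beta\theta)\langle b_j,\xi\rangle+\beta\theta'\langle b_j,\xi'\rangle.$$
All component Hessians have spectrum in $[1/8,1]$. The assumptions hold with $m=1/4$ and $M=0$. Larger dimensions are obtained by adding independent standard Gaussian coordinates.

Condition on the order and on the $b_j$. The process is then Gaussian. The primed block is centered, and has the same covariance as the unprimed block. The means $u_t$ of $\xi_t$ and $y_t$ of $\theta_t$ start at rest at zero, and solve
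$$d\dot u=-2\dot u\,dt-\big(\tfrac14u+(\sigma+\beta y)b_{i(t)}\big)d\nu, \tag{4}$$
$$d\dot y=-2\dot y\,dt-\big(\tfrac34y+\beta\langle b_{i(t)},u\rangle\big)d\nu. \tag{5}$$

### B.2 A quantity that is positive for every order

Define $\Psi=\frac12|u|^2-\frac\sigma\beta y$. Then $d\dot\Psi=|\dot u|^2dt+\langle u,d\dot u\rangle-\frac\sigma\beta d\dot y$. On substituting (4) and (5), the terms $\sigma\langle b_{i(t)},u\rangle$ cancel, leaving
$$d\dot\Psi+2\dot\Psi\,dt+\tfrac34\Psi\,d\nu=|\dot u|^2dt+\big(\tfrac18|u|^2-\beta y\langle b_{i(t)},u\rangle\big)d\nu. \tag{6}$$

Let $g$ solve $d\dot g+2\dot g\,ds+\frac34g\,d\nu=0$ with $g(0)=0$ and $\dot g(0)=1$. Put $\psi(t)=g(T-t)$. Since $\nu$ is symmetric on $[0,T]$, we have $d\dot\psi-2\dot\psi\,dt+\frac34\psi\,d\nu=0$. Hence the differential of $\psi\dot\Psi-\dot\psi\Psi+2\psi\Psi$ is $\psi$ times the left side of (6). Integrating,
$$\Psi_T=\int_0^T\psi|\dot u|^2dt+\int_0^T\psi\big(\tfrac18|u|^2-\beta y\langle b_{i(t)},u\rangle\big)d\nu. \tag{7}$$

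We next bound $\psi$. Let $\rho(s)=0.55+\frac34(\nu((0,s])-s)$, which lies in $[0.5,0.6]$ for small $h$. Let $\zeta=\dot g+\rho g$. The $d\nu$ terms in $d\zeta$ cancel, and
$$\dot g=-\rho g+\zeta,\qquad\dot\zeta=\big(\rho(2-\rho)-\tfrac34\big)g-(2-\rho)\zeta.$$
The off-diagonal coefficients are nonnegative and $(g,\zeta)$ starts at $(0,1)$. So $g\ge0$, $\zeta\ge e^{-1.5s}$, and $\dot g+0.6g\ge e^{-1.5s}$. Therefore
$$0\le\psi(t)\le e^{0.6(t-s)}\psi(s)\quad(s\le t\le T),\qquad\psi\ge c\ \text{ on }[T-2,T-1]. \tag{8}$$

Apply Lemma 1 to (5) with $m=3/4$. This gives $|y_t|\le C\beta\int_0^te^{-(t-s)/3}|u_s|\,\nu(ds)$. By (8),
$$\sqrt{\psi(t)}\,|y_t|\le C\beta\int_0^te^{-(t-s)/30}\sqrt{\psi(s)}\,|u_s|\,\nu(ds).$$
The kernel has bounded $\nu$-integral in each variable. Schur's test therefore gives $\int\psi y^2d\nu\le C_1\beta^2\int\psi|u|^2d\nu$, with $C_1$ absolute.

Fix $\beta\le1/16$ with $C_1\beta^2\le1$. By Cauchy–Schwarz, the cross term in (7) is at most $\frac1{16}\int\psi|u|^2d\nu$ in absolute value. Thus
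$$\Psi_T\ge\int_0^T\psi|\dot u|^2dt+\frac1{32}\int_0^T\psi\,(|u|^2+y^2)\,d\nu. \tag{9}$$

### B.3 Every window contributes

Let $N=\min\{\lfloor n/2\rfloor,\lfloor1/(4h)\rfloor\}$ and $\tau=Nh\le1/4$. For a window $I$ of $N$ consecutive steps, put
$$J(I)=\int_I|\dot u|^2dt+\int_I(|u|^2+y^2)\,d\nu.$$
Let $\chi$ be the tent function of height one on $I$, and let $c_j=\int\chi\,\mathbf 1\{i(t)=j\}\,d\nu$. At most $N$ of the $c_j$ are nonzero, and $\sum_jc_j\ge\tau/2$ because $\chi$ is concave on $I$.

Integrating (4) against $\chi$ gives
$$\sigma\sum_jc_jb_j=\int_I(\dot\chi-2\chi)\dot u\,dt-\int_I\chi\big(\tfrac14u+\beta yb_{i(t)}\big)d\nu.$$
Since $|\dot\chi|=2/\tau$, the right side has squared norm at most $CJ(I)/\tau$. By (3), $\mathbb EJ(I)\ge c\sigma^2\tau^3/N$.

The interval $[T-2,T-1]$ contains at least $1/(2\tau)$ disjoint windows. With $\Lambda=\min\{nh^2,h\}$, (8) and (9) yield
$$\mathbb E\Big[\tfrac12|u_T|^2-\tfrac\sigma\beta y_T\Big]\ge c\sigma^2Nh^2\ge c\sigma^2\Lambda. \tag{10}$$

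### B.4 Completing the proof

*Part (b).* The left side of (10) is the expectation at time $T$ of
$$\tfrac12(|\xi|^2-|\xi'|^2)-\tfrac\sigma\beta\theta.$$
Under $\pi$ this function has mean zero, and $\mathbb E|\xi|^2=\mathbb E|\xi'|^2=4n$. With $W=W_2(x_T,\pi)$, an optimal coupling gives $c\sigma^2\Lambda\le CW(\sigma+\sqrt n+W)$. As $\sigma\ge\sqrt n$ and $\Lambda\le1$, we obtain $W\ge c\sigma\Lambda$.

*Part (a).* Here $\sigma=1$. Fix a value of $(b_j)$ for which (10) holds, with the expectation now over the order only. Lemma 1, applied to $(u,y)$ with $m=1/8$, gives $|u_T|\le C$.

Given the order, one step of the centered process is a linear map of norm at most $1-ch$, plus independent centered noise of second moment at most $Chd$. So the conditional second moment of the centered process stays below $Cd$.

If $\gamma$ is a centered Gaussian of bounded variance, the function $u\mapsto\mathbb E\sqrt{1+(u+\gamma)^2}$ is even. Its second derivative is at least $c$ on $|u|\le C$. Consider
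$$\varphi_1=\theta,\qquad\varphi_2=\tfrac12\big(\sqrt{1+\xi^2}-\sqrt{1+\xi'^2}\big).$$
Both are admissible test functions with mean zero under $\pi$. We have $\mathbb E\varphi_1(x_T)=\mathbb Ey_T$ and $\mathbb E\varphi_2(x_T)\ge c\,\mathbb Eu_T^2$. By (10), one of them has bias at least $c\Lambda$. ∎

## C Proof of Theorem 2

Take $f_j(x)=\frac12|x|^2+\sigma\langle b_j,x\rangle$ on $\mathbb R^n$, with $b_j=e_j-\frac1n\mathbf 1$. Add independent coordinates if $d>n$.

Pathwise, $x_t=\hat x_t+u_t$. Here $\hat x$ solves (2) with full gradients and does not depend on the order. As in B.4, $\mathbb E|\hat x_{kh}|\le C\sqrt n$. The remainder solves
$$d\dot u+2\dot u\,dt=-(u+\sigma b_{i(t)})\,d\nu. \tag{11}$$

Take a window of $N=\lfloor n/2\rfloor$ steps, of length $\tau=Nh$. Let $\chi=16s^2(\tau-s)^2/\tau^4$, where $s$ is the time since its start. Define $c_j$ as in B.3, so that $\sum_jc_j\ge c\tau$. Integrating (11) by parts twice gives
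$$\sigma\sum_jc_jb_j=-\int(\ddot\chi-2\dot\chi)u\,dt-\int\chi u\,d\nu.$$
Let $m_k$ be the supremum of $|u|$ on step $k$. The right side has norm at most $C\tau^{-2}h\sum_km_k$. By (3), the left side has norm at least $c\sigma\tau/\sqrt n$. Hence
$$\frac1N\sum_km_k\ge c\sigma n^{3/2}h^2.$$

On one step, $u$ is a convex combination of its two end values, plus the integral of the right side of (11) against a Dirichlet Green function bounded by $Ch$. So
$$m_k\le2\big(|u_{(k-1)h}|+|u_{kh}|\big)+C\sigma h^2.$$
For $n\ge C$, the average of $|u_{kh}|$ over the window is therefore at least $c\sigma n^{3/2}h^2$, on every path. Finally,
$$W_2(x_{kh},\pi)\ge\mathbb E|x_{kh}|-\sqrt n\ge\mathbb E|u_{kh}|-C\sqrt n.\qquad∎$$

## D Proof of Theorem 3

Call a forward and backward sweep a *block*. Set
$$\ell=2nh,\qquad a=S\ell^2/\sqrt n,\qquad\bar a=h\ell S+Ma^2.$$
Note that $h\ell S\le a\le S$. The argument allows $n=1$.

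Within a block, $\Phi_t(z)$ denotes the solution of (2) from $z$, with permutation $\omega$ and noise $B$. The symbol $\mathbb E_\omega$ averages over the permutation alone. Put
$$G(z)=\sigma+\|z\|+\sup_{t\le\ell}|B_t|.$$
Under $\pi$, integration by parts gives $\mathbb E|X|^2\le d/m$ and $\mathbb E|X|^4\le d(d+2)/m^2$. So $\mathbb EG(Z)^4\le CS^4$ when $Z\sim\Pi$.

### D.1 Stability within a block

**Lemma 3.** *Let $t\le\ell$, let $x_t$ be the position in $\Phi_t(z)$, and let $G=G(z)$.*

*(i) $\|\Phi_t(z)\|\le CG$ and $\|\Phi_t(z)-\Phi_t(z')-(z-z')\|\le C\ell\|z-z'\|$.*

*(ii) $\big|\mathbb E_\omega[\nabla f_{i(t)}(x_t)-\nabla U(x_t)]\big|\le Ch\ell G$ and $\mathbb E_\omega|x_t-\mathbb E_\omega x_t|^2\le Cnh^2\ell^2G^2$.*

*Proof.* Part (i) follows from the integral form of (2), since the gradients are 1-Lipschitz, $|\nabla f_j(x)|\le\sigma+|x|$, and $\ell\le c$.

A transposition of $\omega$ changes at most four steps. The resulting differences $(\delta,\eta)$ satisfy
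$$\sup|\delta|\le\ell\sup|\eta|,\qquad\sup|\eta|\le(2\ell+\ell^2)\sup|\eta|+ChG.$$
So $x_t$ changes by at most $Ch\ell G$, and Lemma 2(i) gives the variance bound.

For the mean, let $r$ be the position with $i(t)=\omega(r)$. Draw $j$ uniformly and independently of $\omega$, and obtain $\omega'$ by swapping $j$ into position $r$. Then $\omega'$ is uniform, so
$$\mathbb E_\omega\nabla f_{\omega(r)}(x_t^\omega)=\mathbb E_{\omega,j}\nabla f_j(x_t^{\omega'})=\mathbb E_\omega\nabla U(x_t^\omega)+O(h\ell G).\qquad∎$$

### D.2 From one block to many

Let $Z\sim\Pi$ be independent of $(B,\omega)$. A *reference update* is a function $Z^+$ of $(Z,B,\omega)$ that also has law $\Pi$. Its error is $e=\Phi_\ell(Z)-Z^+$. We couple $z_0$ optimally to a reference state with law $\Pi$, and apply the reference update in each block.

**Lemma 4.** *At multiples $t$ of $\ell$, the root mean square distance from $z_t$ to the reference state is at most*
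$$C\Big(\varepsilon_t+h\ell S+\frac{\|\mathbb E[e\mid Z]\|_2}{\ell}+\frac{\|e\|_2}{\sqrt\ell}\Big).$$

*Proof.* Let $(z,Z)$ be the pair at the start of a block, and let $\Delta=z-Z$. Put $D_t=\Phi_t(z)-\Phi_t(Z)$, with position component $\delta_t$.

By Lemma 3(ii), the averaged difference of the two forces is
$$\mathbb E_\omega[H_t^\omega\delta_t]+O\big(h\ell(G(Z)+\|\Delta\|)\big),$$
where $H_t^\omega$ is an average of Hessians of $U$. By Lemma 3(i), $|\delta_t-\mathbb E_\omega\delta_t|\le C\ell\|\Delta\|$. Thus Lemma 1 applies to $\mathbb E_\omega D_t$, with $H_t=\mathbb E_\omega H_t^\omega$ and $|r_t|\le C(\ell\|\Delta\|+h\ell G(Z))$. It gives
$$\|\mathbb E_\omega D_\ell\|\le(1-m\ell/3)\|\Delta\|+Ch\ell^2G(Z).$$

The next difference is $\Delta^+=\Delta+(D_\ell-\Delta)+e$. Expand its square, and use $\|D_\ell-\Delta\|\le C\ell\|\Delta\|$ and $\mathbb E[e\mid z,Z]=\mathbb E[e\mid Z]$:
$$\|\Delta^+\|_2^2\le\big(1-\tfrac23m\ell+C\ell^2\big)\|\Delta\|_2^2+C\|\Delta\|_2\big(h\ell^2S+\|\mathbb E[e\mid Z]\|_2\big)+2\|e\|_2^2.$$
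By Young's inequality, the right side is at most
$$(1-m\ell/4)\|\Delta\|_2^2+C\ell^{-1}\big(h\ell^2S+\|\mathbb E[e\mid Z]\|_2\big)^2+2\|e\|_2^2.$$
Iterating proves the lemma. ∎

### D.3 The error of one block

Let $Z_t=(X_t,V_t)$ solve (1) from $Z\sim\Pi$ with the noise $B$. Define
$$A_j(t)=\int_0^t\mathbf 1\{i(s)=j\}\,\nu(ds)-\frac tn,\qquad w_j(t)=\int_0^tA_j(s)\,ds.$$
Batch $j$ receives mass $2h$, placed symmetrically about $\ell/2$. Also, $\nu$ is symmetric within each step. Hence
$$A_j(\ell)=w_j(\ell)=0,\qquad|w_j|\le2h\ell,\qquad\Big|\sum_jw_j\Big|\le h^2. \tag{12}$$

The function $w_j$ is determined by the position of $j$ in $\omega$. Let $g_j$ be random vectors or matrices, independent of $\omega$, with $\|g_j\|_2\le g$. Lemma 2(ii) and (12) give
$$\Big\|\sum_jw_j(t)g_j\Big\|_2\le\frac{Cg\ell^2}{\sqrt n},\qquad\Big\|\mathbb E_\omega\sum_jw_j(t)g_j\Big\|_2\le gh^2. \tag{13}$$

Define
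$$K_t=2\sum_jw_j(t)\nabla^2f_j(X_0),\qquad Y=\int_0^\ell K_t\,dB_t,\qquad e_0=\Phi_\ell(Z)-Z_\ell+(0,Y).$$
Then $\mathbb E[Y\mid Z]=0$. Itô's isometry and (13) give $\|Y\|_2\le C\sqrt\ell\,a$.

**Lemma 5.** *Write $\Phi_t(Z)-Z_t=(\delta_t,\eta_t)$. Then*
$$\sup_{t\le\ell}\|\delta_t\|_2\le Ca,\qquad\|e_0\|_2\le C\ell a,\qquad\|\mathbb E[e_0\mid Z]\|_2\le C\ell\bar a.$$

*Proof.* Let $g_j(t)=\nabla f_j(X_t)$. Then $\dot g_j=\nabla^2f_j(X)V$ and
$$d\dot g_j=q_j\,dt+2\nabla^2f_j(X)\,dB,\qquad q_j=\nabla^3f_j(X)[V,V]-\nabla^2f_j(X)(\nabla U(X)+2V).$$
At each time, $V_t$ is a standard Gaussian independent of $X_t$. The tensor $\mathsf T=\nabla^3f_j(x)$ satisfies $|\mathsf T[u]|\le M|u|$. For a standard Gaussian $V$, this gives
$$\mathbb E|\mathsf T[V,V]|^2=\sup_{|u|=1}(\operatorname{tr}\mathsf T[u])^2+2|\mathsf T|^2\le3dM^2.$$
So $g_j$, $\dot g_j$, $q_j$ and $\nabla^2f_j(X)$ all have root mean square at most $CS$.

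*The quadrature error.* Put
$$R(t)=\sum_j\int_0^tg_j\,dA_j,\qquad R_1(t)=\int_0^tR\,ds,\qquad P(t)=\sum_j\int_0^tw_j\,d\dot g_j.$$
Integration by parts gives
$$R=\sum_jA_jg_j-\sum_jw_j\dot g_j+P,\qquad R_1(t)=\sum_jw_j(t)g_j(t)+\int_0^t\Big(P-2\sum_jw_j\dot g_j\Big)ds.$$
By (13) and Itô's isometry, $\|P(t)\|_2\le Ca$ and $\|\mathbb E_\omega P(t)\|_2\le Ch^2S$. Using (12) at $t=\ell$, we obtain
$$\begin{aligned}\|R_1(t)\|_2&\le Ca,&\|R_1(\ell)\|_2&\le C\ell a,\\ \|\mathbb E_\omega R_1(t)\|_2&\le Ch^2S,&\|\mathbb E_\omega R_1(\ell)\|_2&\le C\ell h^2S.\end{aligned} \tag{14}$$
Moreover $R(\ell)=P(\ell)$, so
$$R(\ell)-Y=\int_0^\ell\sum_jw_jq_j\,dt+2\int_0^\ell\sum_jw_j\big(\nabla^2f_j(X_t)-\nabla^2f_j(X_0)\big)dB_t.$$
The Hessian differences have root mean square at most $M\ell\sqrt d$, and the last integral has mean zero given $Z$. By (13),
$$\|R(\ell)-Y\|_2\le C\ell a,\qquad\|\mathbb E[R(\ell)-Y\mid Z]\|_2\le C\ell h^2S. \tag{15}$$

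*The mean-square error.* Let $F(t)=\int_0^t\big(\nabla f_{i(s)}(X_s+\delta_s)-\nabla f_{i(s)}(X_s)\big)\nu(ds)$. Subtracting (1) from (2) gives
$$\eta_t=-2\delta_t-F(t)-R(t),\qquad\delta_t=-\int_0^t(2\delta+F)\,ds-R_1(t). \tag{16}$$
We have $\|F(t)\|_2\le\ell\sup_s\|\delta_s\|_2$. So (14) and (16) give $\sup_t\|\delta_t\|_2\le Ca$, and then $\|\delta_\ell\|_2\le C\ell a$. With (15), we also get $\|\eta_\ell+Y\|_2\le C\ell a$.

*The mean error.* Let $\bar\delta=\mathbb E_\omega\delta$. The path $X$ is independent of $\omega$. Use Lemma 3(ii), and expand $\nabla U$ around $X_s+\bar\delta_s$. The $\omega$-average of the integrand of $F$ then has norm at most
$$|\bar\delta_s|+Ch\ell G(Z)+CMnh^2\ell^2G(Z)^2.$$
Thus $\|\mathbb E_\omega F(t)\|_2\le\ell\sup_s\|\bar\delta_s\|_2+C\ell\bar a$. Averaging (16) and using (14) gives $\sup_t\|\bar\delta_t\|_2\le C\bar a$. It then gives $\|\bar\delta_\ell\|_2+\|\mathbb E_\omega F(\ell)\|_2\le C\ell\bar a$. The last claim now follows from (15) and (16). ∎

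**Proof of Theorem 3(a).** Take $Z^+=Z_\ell$, so that $e=e_0-(0,Y)$. Then $\|e\|_2\le C\sqrt\ell\,a$ and $\|\mathbb E[e\mid Z]\|_2\le\|e_0\|_2\le C\ell a$. Lemma 4 bounds the error at the ends of blocks. Lemmas 3(i) and 5 extend the position bound to all times:
$$\|x_t-X_t\|_2\le C(\varepsilon_t+a). \tag{17}$$
Here $X$ is the stationary solution of (1) driven by $B$. Since $a=4n^{3/2}h^2S$, this proves (a). ∎

### D.4 Rotating the reference process

**Lemma 6.** *There is a reference update such that*
$$\Big\|Z^+-Z_\ell-\Big(0,\,-Y+2\int_0^\ell K_tV_0\,dt\Big)\Big\|_2\le C\ell^{3/2}a.$$

*Proof.* Condition on $(X_0,\omega)$, which fixes the symmetric matrices $K_t$. By (12), $\|K_t\|_{\rm op}\le2\ell^2$. Put $Q=\int_0^\ell K_t^2\,dt$ and $\Gamma=(I-Q)^{1/2}$. Define
$$V'=\Gamma V_0-Y,\qquad B'_t=B_t+\int_0^tK_su\,ds,\qquad u=V_0-(I+\Gamma)^{-1}Y.$$

We claim that $(V',B')$ has the same law as $(V_0,B)$. Define $\mathcal K:L^2([0,\ell];\mathbb R^d)\to\mathbb R^d$ by $\mathcal Kf=\int K_tf_t\,dt$. Then $Q=\mathcal K\mathcal K^*$ and
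$$I-\mathcal K^*(I+\Gamma)^{-1}\mathcal K=(I-\mathcal K^*\mathcal K)^{1/2}.$$
So our map acts on $V_0$ and the white noise $\dot B$ by
$$\begin{pmatrix}(I-\mathcal K\mathcal K^*)^{1/2}&-\mathcal K\\ \mathcal K^*&(I-\mathcal K^*\mathcal K)^{1/2}\end{pmatrix}.$$
This is Halmos's orthogonal dilation of the contraction $\mathcal K$. It preserves all covariances, which proves the claim.

Let $Z'_t$ solve (1) pathwise from $(X_0,V')$ with noise $B'$. Then $Z^+=Z'_\ell$ has law $\Pi$. Since the drift is Lipschitz, the difference $D=Z'-Z$ satisfies
$$D_\ell=D_0+\Big(0,2\int_0^\ell K_tu\,dt\Big)+O\Big(\ell\|D_0\|+\ell\int_0^\ell|K_tu|\,dt\Big),$$
where $D_0=(0,-Y+(\Gamma-I)V_0)$.

By (13), $\|K_tV_0\|_2\le Ca$. Also $\|K_t(u-V_0)\|_2\le2\ell^2\|Y\|_2$ and $\|(\Gamma-I)V_0\|_2\le\|QV_0\|_2\le C\ell^3a$. Together with $\|Y\|_2\le C\sqrt\ell\,a$, these bounds prove the lemma. ∎

**Proof of Theorem 3(b).** For this update, $Y$ cancels:
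$$e=e_0-\Big(0,2\int_0^\ell K_tV_0\,dt\Big)+e_1,\qquad\|e_1\|_2\le C\ell^{3/2}a.$$
Lemma 5 and (13) give $\|e\|_2\le C\ell a$ and $\|\mathbb E[e\mid Z]\|_2\le C(\ell\bar a+\ell^{3/2}a)$. By Lemma 4,
$$W_2(z_t,\Pi)\le C\big(\varepsilon_t+\bar a+\sqrt\ell\,a\big).$$
Substituting $\ell=2nh$ gives (b). ∎

## E Proof of Theorem 4

*Symmetric sweeps.* Use the coupling in (17). Let $\mathbb E_\omega$ now average over all permutations, with $B$ and the initial states fixed. Put $\bar z_t=\mathbb E_\omega z_t$. Since $X$ does not depend on the permutations, Taylor's formula at $X_t$ gives
$$\operatorname{bias}_t\le\mathbb E|\bar x_t-X_t|+\tfrac12\mathbb E|x_t-X_t|^2. \tag{18}$$

Let $\hat z$ solve (2) with full gradients, from $z_0$ and with noise $B$. This is the case $n=1$, $f_1=U$. So (17) gives $\|\hat x_t-X_t\|_2\le C(\varepsilon_t+h^2S)$.

The difference $\bar z-\hat z$ starts at zero and solves the equation of Lemma 1, with
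$$r_t=\mathbb E_\omega\nabla f_{i(t)}(x_t)-\nabla U(\bar x_t).$$
Apply Lemma 3(ii) in the current block, conditionally on the earlier permutations. By the proof of Theorem 3(a), $\mathbb EG\le C(S+\varepsilon_t)$ in that block. Also $\mathbb E|x_t-\bar x_t|^2\le\mathbb E|x_t-X_t|^2$. Assumption 2 and (17) now yield
$$\mathbb E|r_t|\le Ch\ell(S+\varepsilon_t)+CM(\varepsilon_t^2+a^2).$$
Both $\varepsilon_t$ and $\varepsilon_t^2$ decay at rates below $4m/9$. Lemma 1 therefore gives
$$\mathbb E|\bar x_t-\hat x_t|\le C\big(\varepsilon_t+h\ell S+M(\varepsilon_t^2+a^2)\big).$$
Inserting these bounds and (17) into (18),
$$\operatorname{bias}_t\le C\big[\varepsilon_t+h\ell S+(1+M)(\varepsilon_t^2+a^2)\big]. \tag{19}$$
This is the first claim.

*Independent sampling.* Let a block be a single step, so that $\ell=h$ and $\omega$ is one uniform index. Changing this index moves the position by at most $Ch^2G$. Hence Lemmas 3 and 4 remain valid.

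Take $Z^+=Z_h$. Within the step, the velocity error is at most $ChG$ and the position error is at most $Ch^2G$. Both $\int_0^h\mathbb E_\omega\nabla f_\omega(x_t)\,d\nu$ and $\int_0^h\nabla U(X_t)\,dt$ equal $h\nabla U(X_0)+O(h^2G)$. Thus $\|e\|_2\le ChS$ and $\|\mathbb E[e\mid Z]\|_2\le Ch^2S$.

Lemma 4 gives (17) with $a=\sqrt h\,S$. The derivation of (19) applies unchanged, and gives the second claim. ∎
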